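# Approximating minimum-degree networks with arbitrary node-connectivity requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given an undirected graph and, for each pair of nodes, a required number of internally disjoint paths, at most $k$. We give a polynomial-time algorithm that finds a subgraph meeting the requirements whose maximum degree is at most $k^{O(1)}$ times the optimum. The algorithm also handles a separate degree bound at each node. It does not handle edge costs. To our knowledge this is the first constant-factor approximation for every fixed $k$; the best previous ratio on $n$ nodes was $O(k^3\log n)$.

The analysis yields an approximate min-max relation, independent of $n$, between the optimal degree and a natural measure of the weakness of the graph. Unless P = NP, no constant additive error is achievable even for $k=9$, and with separate degree bounds the ratio must grow polynomially with $k$.

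## 1 Introduction

A network that must survive node failures should not route too many links through any one node. Klein, Krishnan, Raghavachari and Ravi [10] studied how small the maximum degree can be made under connectivity requirements. For proper 0/1 cut requirements and for two-edge-connectivity, they showed that local search comes close to the optimum. They also showed that the optimum is governed by the weakest spot of the graph: a small set of nodes that every solution must touch many times. They asked for polynomial running time, and proposed larger requirements and node-connectivity as next steps.

This paper treats arbitrary pairwise node-connectivity requirements in undirected graphs. Let $k$ be the largest requirement and $\Delta^*$ the optimal maximum degree. We prove the following.

- A subgraph of maximum degree $O(k^{46})\Delta^*$ can be found in deterministic polynomial time, even when $k$ is part of the input. The same factor holds for separate degree bounds (Theorem 3.7).
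- The optimum $\Delta^*$ is within a factor $O(k^{46})$ of the weakness of the instance (Theorem 3.8).
- Approximating $\Delta^*$ within some factor $1+\epsilon$ is NP-hard for $k=9$. With separate degree bounds, a factor $k^{\delta}$ is NP-hard for some $\delta>0$ and all large $k$ (Theorems 5.1 and 5.2). Both reductions adapt known constructions.

Thus, if P ≠ NP, the best ratio for separate degree bounds is $k^{\Theta(1)}$. Our exponent is large and has not been optimized. The ratio improves on $O(k^3\log n)$ when $k$ is fixed or is at most a small power of $\log n$.

The main tool is a bound on the number of critical edges at a set of nodes, which holds even if every edge is critical in a different network. It allows a recursive local search to preserve the progress of all its levels without paying for their number.

Section 2 reviews earlier results. Section 3 gives the algorithm and the min-max relation. Section 4 proves the bound on critical edges, and Section 5 proves the hardness results.

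## 2 Previous Work

**Edge-connectivity:** Fürer and Raghavachari [8] found spanning trees and Steiner trees of degree at most $\Delta^*+1$. Win [16] had earlier related low-degree spanning trees to toughness. The algorithms of [10] achieve $(1+\epsilon)\Delta^*+O(\log_{1+\epsilon}n)$ in quasipolynomial time. For arbitrary pairwise edge-connectivity requirements, iterative rounding gives degree $2\Delta^*+3$ [12] or $\Delta^*+O(k)$ [13], and also approximates the cost.

**Special node-connectivity requirements:** Fukunaga, Nutov and Ravi [7] and Ene and Vakilian [5] obtained degree guarantees independent of $n$ for several special cases. These include element-connectivity, $k$-connected spanning subgraphs, and requirements that all share one root.

**General node-connectivity requirements:** Chuzhoy and Khanna [4] reduced the general problem to $O(k^3\log n)$ element-connectivity problems by sampling terminals. The known degree guarantees [5, 7] take the union of that many solutions, and so lose the same factor. Here $n$ can be replaced by the number of terminals. Hardness of the minimum-cost problem was proved in [3, 11], and hardness of the degree problem for very large $k$ in [12].

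**Techniques used here:** We sample terminals as in [4], but only once and only in the analysis. Uncrossing the cuts that witness critical edges is standard; see [15]. Recursing on whatever blocks a proposed improvement is in the spirit of Haxell's matching argument [9]. The use of geometric growth to make such a search polynomial follows Annamalai [2].

## 3 The Minimum-degree Survivable Network Problem

### 3.1 Formulation

The input is an undirected graph $G=(V,E)$ with integer requirements $0\le r(s,t)\le k$, not all zero. A *solution* is a subgraph with $r(s,t)$ internally disjoint paths between each pair $s,t$. We assume that $G$ itself is a solution.

We are also given positive integer degree bounds $b(v)$, which we may assume to be at most $|E|$. We write $b(X)=\sum_{v\in X}b(v)$. An edge *touches* $X$ if it has an end in $X$.

### 3.2 Preliminaries: weakness, phases and critical edges

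For $X\subseteq V$, let $\operatorname{def}(X)$ be the least number of edges touching $X$ in any solution. The *weakness* of the instance is
$$w^*=\max_{\emptyset\ne X\subseteq V}\frac{\operatorname{def}(X)}{|X|}.$$
The component counts used in [10] are lower bounds on the corresponding quantity $\operatorname{def}(X)$ for the undirected problems studied there. Call $b$ *admissible* if $\operatorname{def}(X)\le b(X)$ for every $X$.

**Lemma 3.1** *If some solution obeys the bounds $b$, then $b$ is admissible. In particular, $w^*\le\Delta^*$.*

**Proof:** At most $b(X)$ edges of that solution touch $X$. □

The algorithm works in phases $\ell=0,\dots,k-1$. Phase $\ell$ starts with a subgraph $G_\ell$ in which every pair has $\min(r(s,t),\ell)$ internally disjoint paths; $G_0$ has no edges. Fix a phase. Call the pairs with $r(s,t)>\ell$ *demands*, and put $E'=E\setminus E(G_\ell)$.

We use multisets of edges on $V$, which may include virtual edges that are not in $G$. Their union is written $+$. We write $K_X$ for a virtual complete graph on $X$. A multiset $J$ is *feasible* if every demand has $\ell+1$ internally disjoint paths in $G_\ell+J$. This is tested by maximum flow.

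Whenever we discuss separators, every edge is regarded as subdivided once. By Menger's theorem, $J$ is infeasible exactly when some demand is separated in $G_\ell+J$ by at most $\ell$ other vertices. Such a separator has exactly $\ell$ vertices and lies in the subdivided $G_\ell$, since it must meet $\ell$ disjoint paths there. Hence feasibility depends only on which pairs are joined by $J$. In particular, if $J+N$ is feasible and all ends of $N$ lie in $X$, then $J+K_X$ is feasible.

The following lemma is proved in Section 4.

**Lemma 3.2** *There is an integer $\rho=O(k^9)$ with the following property. Let $F\subseteq J$ consist of edges touching $X\subseteq V$, and suppose that*

1. *$(J-F)+K_X$ is feasible, and*
2. *for each $e\in F$ there is a multiset $L_e$ with all ends in $X$ such that $J+L_e$ is feasible and $J-e+L_e$ is not.*

*Then $|F|\le\rho|X|$.*

An edge $e$ of a feasible $J$ is *critical* if $J-e$ is infeasible.

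**Corollary 3.3** *Let $F$ be a set of critical edges of a feasible $J$, all touching $X$. If $(J-F)+N$ is feasible, then $|F|\le\rho(|X|+2|N|)$.*

**Proof:** Add the ends of $N$ to $X$ and take every $L_e$ empty. □

### 3.3 The algorithm and its analysis

#### 3.3.1 Overview

To lower the degrees on a set $X$, we first find new edges away from $X$ that would replace most of the edges touching $X$. These new edges may overload a set $Y$. If $Y$ is small, we abandon the new edges at $Y$ and lose little. If $Y$ is much larger than $X$, we lower the degrees on $Y$ recursively.

The recursive call must keep two networks feasible, one with the old edges and one with their replacements. The list of networks to be protected therefore grows with the depth of the recursion. Lemma 3.2 makes the length of this list irrelevant.

We use the parameters
$$C=2^{13}\rho^3,\qquad \gamma=384\rho,\qquad \theta\ge C\gamma,\qquad D=64\rho\theta .$$
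The value of $\theta$ is lowered to $C\gamma$ in stages, as described in Section 3.3.5.

#### 3.3.2 An improvement step

**Lemma 3.4** *Suppose that $M+W$ is feasible and every edge of $W$ touches $X$. In polynomial time we can find $Q\subseteq W$ and $P\subseteq E'$ such that $M+P+Q$ is feasible, no edge of $P$ touches $X$, and $\deg_P(v)\le Cb(v)$ for all $v$. If $b$ is admissible, then also*
$$|Q|\le 3\rho\, b(X)+32\rho^2|W|/C .$$

**Proof:** Start with $P=\emptyset$ and $Q=W$. At any time, let
$$Z=\{v:\deg_P(v)>Cb(v)/2\},$$
and let $E''$ be the set of edges of $E'$ that do not touch $X\cup Z$. While some $q\in Q$ leaves $M+P+(Q-q)+E''$ feasible, do the following.

1. Choose a minimal $N\subseteq E''$ such that $M+P+(Q-q)+N$ is feasible.
2. Delete $q$ from $Q$ and add $N$ to $P$.
3. Delete edges from $P$ until all its edges are critical in $M+P+Q$.

There are at most $|W|$ iterations.

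The edges of $N$ at a node $v$ are critical when $N$ is chosen, and can be replaced by the single edge $q$. Corollary 3.3 gives $\deg_N(v)\le3\rho$. Since $N$ avoids $Z$, we always have $\deg_P(v)\le Cb(v)/2+3\rho\le Cb(v)$.

Consider the final sets. At least $Cb(Z)/4$ edges of $P$ touch $Z$. They are critical and can be replaced by $W$. Hence $Cb(Z)/4\le\rho(|Z|+2|W|)$, which gives
$$b(Z)\le16\rho|W|/C .$$

By the stopping rule, every edge of $Q$ is critical in $M+P+Q+E''$. If $b$ is admissible, some solution has at most $b(X)+b(Z)$ edges touching $X\cup Z$. Its other edges lie in $G_\ell+E''$, so $Q$ can be replaced by at most $b(X)+b(Z)$ edges. Corollary 3.3 gives $|Q|\le\rho(|X|+2b(X)+2b(Z))$, and the bound follows. □

#### 3.3.3 The algorithm

The recursive procedure receives a nonempty node set $X$, two multisets $J$ and $\Phi$ of edges of $E'$, and a nonempty list $\mathcal L$. It may change $J$. The edges of $\Phi$ are held by its callers and count toward the degrees. The input satisfies three conditions.

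- **(I1)** Every $L\in\mathcal L$ consists of edges of $\Phi+K_X$, and $J+L$ is feasible.
- **(I2)** $|\Phi|\le\theta b(X)$.
- **(I3)** $\deg_J(v)\le2Db(v)$ for $v\in X$, and $\deg_{J+\Phi}(v)\le Db(v)$ for $v\notin X$.

**Procedure RELIEVE$(X,J,\Phi,\mathcal L)$**

1. Let $W$ be the edges of $J$ that touch $X$. Remove them from $J$.
2. Obtain $P$ and $Q$ from Lemma 3.4 with $M=J+\Phi+K_X$. If $|Q|>\theta b(X)$, halt the entire algorithm and report that $b$ is not admissible.
3. Let $Y=\{v\notin X:\deg_{J+W+\Phi+P}(v)>Db(v)\}$. Move from $P$ to $J$ every edge that does not touch $Y$.
4. If $b(Y)>\gamma b(X)$, put
$$\mathcal L'=\{L+W:L\in\mathcal L\}\cup\{\Phi+K_X+P+Q\},$$
replace $J$ by RELIEVE$(X\cup Y,\;J,\;\Phi+W+P,\;\mathcal L')$, and go to Step 3.
5. Choose a minimal $W'\subseteq W$ such that $J+W'+L$ is feasible for every $L\in\mathcal L$. Return $J+W'$.

#### 3.3.4 Performance guarantee

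**Lemma 3.5** *Under (I1)–(I3), the procedure either reports correctly that $b$ is not admissible, or returns $J'$ such that*

- **(R1)** *$J'+L$ is feasible for every $L\in\mathcal L$;*
- **(R2)** *at most $7\rho\theta\, b(X)$ edges of $J'$ touch $X$, and all of them belong to the input $J$;*
- **(R3)** *$\deg_{J'+\Phi}(v)\le Db(v)$ for $v\notin X$.*

*Moreover, each recursive call that returns in Step 4 at least halves $b(Y)$.*

**Proof:** We use downward induction on $|X|$.

By (I1), $M+W$ is feasible in Step 2. By (I3), $|W|\le2Db(X)=128\rho\theta\, b(X)$. If $b$ is admissible, Lemma 3.4 gives $|Q|\le(3\rho+\theta/2)b(X)\le\theta b(X)$. So a report in Step 2 is correct.

The following statements hold after every execution of Step 3.

- (a) $J+W+L$ is feasible for every $L\in\mathcal L$, and $J+\Phi+K_X+P+Q$ is feasible.
- (b) No edge of $J+P$ touches $X$, and every edge of $P$ touches $Y$.
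- (c) $\deg_{J+W+\Phi}(v)\le Db(v)$ for every $v\in Y$.

They hold the first time by the input conditions and Lemma 3.4, because Step 3 adds to $J$ no edge touching $Y$.

Suppose they hold and a recursive call is made. Its condition (I1) follows from (a) and $Q\subseteq W$. Its condition (I3) follows from (b), (c) and the definition of $Y$. For (I2), we have $|P|\le Cb(Y)$ and $b(X)<b(Y)/\gamma$, so
$$|\Phi+W+P|\le 3Db(X)+Cb(Y)\le(\theta/2+C)\,b(Y)\le\theta b(Y).\tag{1}$$

By induction the call satisfies (R1)–(R3). Property (R1) preserves (a). By (R2), the call adds no edge touching $X\cup Y$. By (R3), the next set $Y$ is contained in the present one. Thus (a)–(c) hold again after Step 3.

When the call returns, (R2), (1) and $b(X\cup Y)\le2b(Y)$ give
$$\sum_{v\in Y}\deg_{J+W+\Phi+P}(v)\le2(14\rho\theta+\theta)\,b(Y)\le \frac D2\,b(Y).$$
Hence $b(Y)$ is at least halved, and Step 5 is eventually reached.

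In Step 5, the set $W'$ exists by (a), and (R1) holds. Property (R3) follows from (c) for nodes of $Y$, and from the definition of $Y$ for the other nodes outside $X$.

It remains to bound $|W'|$. At this point $|P|\le C\gamma\, b(X)\le\theta b(X)$. Let $X^*$ consist of $X$ and all ends of $\Phi+P+Q$. Then $|X^*|\le7\theta b(X)$, and $J+K_{X^*}$ is feasible by (a). By minimality, each edge of $W'$ is critical in $J+W'+L$ for some $L\in\mathcal L$, and all ends of $L$ lie in $X^*$. Lemma 3.2 gives $|W'|\le7\rho\theta\, b(X)$. With (b), this proves (R2). □

#### 3.3.5 Termination

**Lemma 3.6** *A call with first argument $X$ leads to at most $2b(V)/b(X)$ calls, counting itself.*

**Proof:** Use downward induction on $|X|$. Number the calls made in Step 4 by $j=0,1,\dots$, starting with the last. By Lemma 3.5, call $j$ has $b(X\cup Y)>2^j\gamma\, b(X)$. The total is therefore at most
$$1+\sum_{j\ge0}\frac{2b(V)}{2^j\gamma\, b(X)}\le\frac{2b(V)}{b(X)}.\qquad\square$$

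The list $\mathcal L$ gains one member per level of recursion, and the depth is at most $|V|$. So the procedure runs in polynomial time.

A phase now proceeds as follows. Start with $J=E'$, which is feasible. Run one stage for each value $\theta=2^jC\gamma$, with $j$ decreasing from $\lceil\log_2|E|\rceil$ to $0$. A stage begins with $\deg_J\le2Db$. While the set $X=\{v:\deg_J(v)>Db(v)\}$ is nonempty, replace $J$ by RELIEVE$(X,J,\emptyset,\{\emptyset\})$.

By Lemma 3.5, $J$ stays feasible, no node enters $X$, and no degree on $X$ increases. The degrees on $X$ then sum to at most $14\rho\theta\, b(X)<Db(X)/2$, so $b(X)$ is at least halved. After $O(\log b(V))$ calls the stage ends with $\deg_J\le Db$, as the next stage requires.

After the last stage, $\deg_J\le64\rho C\gamma\, b=O(\rho^5)\,b$. We discard repeated edges and put $G_{\ell+1}=G_\ell+J$.

### 3.4 The main theorem and an approximate min-max relation

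Summing over the $k$ phases gives degrees $O(k\rho^5)\,b(v)$. Together with Lemma 3.1, this proves our main result.

**Theorem 3.7** *There is a deterministic polynomial-time algorithm with the following property. Given an undirected graph, pairwise node-connectivity requirements at most $k$, and positive integer bounds $b$, it either finds a solution in which every node $v$ has degree $O(k^{46})\,b(v)$, or reports correctly that $b$ is not admissible. In the second case no solution obeys the bounds $b$.*

Run the algorithm with the constant bounds $b=1,2,\dots$ until it succeeds. The constant $\lceil w^*\rceil$ is admissible, and $w^*\ge1$. We obtain the following.

**Theorem 3.8** *For pairwise node-connectivity requirements at most $k$ in an undirected graph,*
$$w^*\le\Delta^*\le O(k^{46})\,w^*.$$
*A solution of maximum degree $O(k^{46})\,w^*$ can be found in polynomial time.*

## 4 Counting Critical Edges

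This section proves Lemma 3.2. Call the nodes of $X$ *hubs*, and write each $e\in F$ as $x_ey_e$ with $x_e$ a hub. As before, all edges are subdivided.

### 4.1 Preliminaries: witnesses and tight cuts

The first hypothesis of the lemma has the following consequence.

**Claim 4.1** *Suppose that $\ell$ vertices separate a demand $s,t$ in a graph containing $G_\ell+(J-F)$. After their deletion, the component of $s$ contains a hub.*

**Proof:** Otherwise no edge of $K_X$ touches that component. The same vertices would then separate the demand in $G_\ell+(J-F)+K_X$. □

For $e\in F$, the second hypothesis gives a set $\Gamma_e$ of $\ell$ vertices that separates a demand $s_e,t_e$ in $G_\ell+J-e+L_e$. Since $J+L_e$ is feasible, $e$ joins the components of $s_e$ and $t_e$. Name the demand so that the component $A_e$ of $s_e$ contains $y_e$. Let $B_e$ consist of the remaining vertices outside $\Gamma_e$. Then $x_e\in B_e$, and $e$ is the only edge of $J$ between $A_e$ and $B_e$.

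There is a path from $y_e$ to a hub inside $A_e$ that uses only edges of $G_\ell+J-e$. Indeed, $A_e$ contains a hub by Claim 4.1, and a path from $y_e$ that stops at its first hub uses no edge of $L_e$. Fix such a path $P_e$, ending at its first hub $z_e$.

Only the last edge of $P_e$ can belong to $F$. Draw an arc from $e$ to that edge if it does. A digraph with outdegrees at most one is 3-colorable. Hence there is $F_1\subseteq F$ with $|F_1|\ge|F|/3$ such that no path $P_e$ with $e\in F_1$ uses an edge of $F_1$.

Next, form $T\subseteq V$ by taking each node independently with probability $1/(k+1)$. Let $F_2$ consist of the edges $e\in F_1$ such that
$$s_e,t_e,x_e,y_e,z_e\in T\qquad\text{and}\qquad\Gamma_e\cap T=\emptyset .$$
None of these five nodes lies in $\Gamma_e$, so each edge qualifies with probability at least $(k+1)^{-5}/3$. Fix $T$ with
$$|F|\le9(k+1)^5|F_2|.\tag{2}$$

Put $H=G_\ell+(J-F_2)$. A *cut* is a partition $(A,\Gamma,B)$ of the vertices of $H$ such that $\Gamma\cap T=\emptyset$ and no edge joins $A$ to $B$. It is *tight* if $|\Gamma|=\ell$ and some demand has one end in $A\cap T$ and the other in $B\cap T$.

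For $e\in F_2$, the restriction of $(A_e,\Gamma_e,B_e)$ to $H$ is a tight cut, and $P_e$ is a path of $H$. Every other edge of $F_2$ has both ends in $A_e$ or both ends in $B_e$.

**Claim 4.2** *Let $(A,\Gamma,B)$ and $(A',\Gamma',B')$ be tight, with demands $s\in A$, $t\in B$ and $s'\in A'$, $t'\in B'$, all four nodes being in $T$. Then one of the following holds.*

1. *The cut with sides $A\cap B'$ and $B\cup A'$ is tight.*
2. *The cut with sides $A\cup A'$ and $B\cap B'$ is tight, and $B\cap B'$ contains $t$ or $t'$.*

**Proof:** Each of the four corners $A\cap A'$, $A\cap B'$, $B\cap A'$, $B\cap B'$ defines a cut, whose other side is the union of the two sides not used in the corner. The separators of two opposite corners have $2\ell$ vertices in total.

A corner containing one of $s,t,s',t'$ separates a demand, so its separator has at least $\ell$ vertices. Each of $A,B,A',B'$ contains one of these four nodes, so two opposite corners both contain one. Both of their cuts are tight. The two possible pairs of opposite corners give the two cases. □

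### 4.2 Dividing the graph into regions

For a vertex set $U$ of $H+F_2$, let $\partial U$ be its set of neighbors outside $U$ in that graph.

**Claim 4.3** *There are disjoint vertex sets, called regions, that cover $X\cap T$ and have the following properties.*

1. *For every region $U$ and every $e\in F_2$, the set $X\cap T\cap U$ lies within $A_e$ or within $B_e$.*
2. *$\sum_U|\partial U|\le2k|X|$.*

**Proof:** In $H+F_2$, the set $\Gamma_e$ together with the midpoint of $e$ separates $A_e$ from $B_e$. Here the midpoint of any other edge of $F_2$ is put on the side of its ends. This separator has at most $k$ vertices and avoids $T$.

Start with the whole graph as one region. While a region $U$ violates the first property for some $e$, replace it by $U\cap A_e$ and $U\cap B_e$. A neighbor of $U\cap A_e$ lies in the separator or in $\partial U\cap A_e$, and likewise for $B_e$. So the total boundary grows by at most $2k$. Both new regions contain hubs, so there are at most $|X|$ steps. □

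Let $F_U$ be the set of edges $e\in F_2$ with $x_e\in U$. We prove the next lemma in the remainder of this section.

**Lemma 4.4** *For every region $U$, we have $|F_U|\le O(k^3)\,|\partial U|+O(k^2)\,|X\cap U|$.*

Summing over the regions gives $|F_2|=O(k^4)|X|$. By (2), $|F|=O(k^9)|X|$, which is Lemma 3.2.

### 4.3 The edges of one region

Fix $U$, and put $\nu=|\partial U|$ and $\kappa=\ell(\ell+1)$. For $e\in F_U$, Claim 4.3 gives $X\cap T\cap U\subseteq B_e$. It follows that $z_e\notin U$, and that
$$y_e\in A_e,\qquad y_f\in B_e\quad\text{for all }f\in F_U-e.\tag{3}$$
In particular, the nodes $y_e$ are distinct.

If $y_e\notin U$, then $y_e$ or the midpoint of $e$ lies in $\partial U$. There are at most $\nu$ such edges, and we discard them. For each remaining edge $e$, shorten $P_e$ so that it ends at its first vertex outside $U$. Call that vertex $p_e$; it lies in $\partial U$.

**Claim 4.5** *Suppose that initial segments of $m$ of the paths $P_e$ end at a common vertex and are otherwise disjoint. Then $m\le\ell+1$.*

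**Proof:** Fix one of the edges, say $e$. The common vertex lies in $A_e$. By (3), each of the other $m-1$ segments starts in $B_e$, and so contains its own vertex of $\Gamma_e$. □

For each remaining $e$, choose a tight cut $(A'_e,\Gamma'_e,B'_e)$ satisfying (3), with $A'_e$ minimal under inclusion. Let $s'_e\in A'_e\cap T$ and $t'_e\in B'_e\cap T$ be a demand that it separates. The path $P_e$ need not stay inside $A'_e$.

Suppose that $e\ne f$ and $A'_e\cap A'_f\ne\emptyset$. The first case of Claim 4.2 is impossible, because $A'_e\cap B'_f$ would be a smaller choice for $e$. So the cut with sides $A'_e\cup A'_f$ and $B'_e\cap B'_f$ is tight, and its second side contains $t'_e$ or $t'_f$. Draw an arc $e\to f$ if it contains $t'_f$, and an arc $f\to e$ otherwise. Thus two edges that are not joined by an arc have disjoint sets $A'$.

**Claim 4.6** *Fix $f$. Apart from at most $\kappa$ exceptions, the edges $e$ with $e\to f$ have distinct vertices $p_e$ and satisfy $p_e\in A'_e\cup A'_f$.*

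**Proof:** Fix $\ell$ internally disjoint paths from $s'_f$ to $t'_f$ in $H$, and call them strands. For $e\to f$, let $C_e$ be the tight cut with first side $A'_e\cup A'_f$ and second side $B'_e\cap B'_f$. Its separator consists of one vertex from each strand. On a strand, the vertices before that vertex lie on the first side, and those after it lie on the second. The node $y_e$ is on the first side of $C_e$. For every other $e'\to f$, the node $y_{e'}$ is on the second side.

First consider the edges $e$ for which $P_e$ meets no strand. These paths avoid the separators of all the cuts $C_{e'}$. So $p_e$ is on the first side of $C_e$ and on the second side of every other $C_{e'}$. These edges have the stated properties.

For each other $e$, let $g_e$ be the first vertex of $P_e$ on a strand, and assign $e$ to a strand containing $g_e$. Suppose that $e$ and $e'$ are assigned to the same strand. Let $c_e$ and $c_{e'}$ be the separator vertices of $C_e$ and $C_{e'}$ on it. The parts of $P_e$ and $P_{e'}$ before $g_e$ and $g_{e'}$ avoid both separators. Therefore, in the order along the strand,
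$$g_e\le c_e\le g_{e'}\le c_{e'}\le g_e .$$
So $g_e=g_{e'}$. The parts of the two paths before this vertex are disjoint, since they lie on opposite sides of $C_e$. By Claim 4.5, at most $\ell+1$ edges are assigned to each strand. □

Call $e$ *closed* if $p_e\in A'_e$, and *open* otherwise.

**Closed edges.** Suppose that $m$ closed edges have the same vertex $p_e$. Their sets $A'_e$ intersect, so every two of them are joined by an arc. By Claim 4.6, each has at most $\kappa+1$ in-neighbors among them. Hence $\binom m2\le m(\kappa+1)$, and $m\le2\kappa+3$. There are therefore at most $(2\kappa+3)\nu$ closed edges.

**Open edges.** Put $a_f=|A'_f\cap\partial U|$. By Claim 4.6, each $f$ has at most $\kappa+a_f$ open in-neighbors.

Every nonempty digraph has a vertex whose outdegree is at most its indegree. In the digraph on the open edges, repeatedly select such a vertex and delete it together with all its neighbors. Let $I$ be the set selected. The sets $A'_f$ with $f\in I$ are pairwise disjoint, so the number of open edges is at most
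$$\sum_{f\in I}\bigl(1+2(\kappa+a_f)\bigr)\le(2\kappa+1)|I|+2\nu.\tag{4}$$

It remains to bound $|I|$. At most $\nu$ members of $I$ have $a_f>0$. For any other member $f$, let $S_f\subseteq A'_f$ be the component of $s'_f$ in $H-\Gamma'_f$. This connected set avoids $\partial U$, so there are two cases.

- $S_f\subseteq U$. By Claim 4.1, $S_f$ contains a hub. The sets $S_f$ are disjoint, so there are at most $|X\cap U|$ such members.
- $S_f$ is disjoint from $U\cup\partial U$. The neighbors of $S_f$ in $H$ separate a demand, so they make up all of $\Gamma'_f$. Hence $\Gamma'_f\cap U=\emptyset$, and $P_f-p_f$ lies in $A'_f$. These parts are disjoint for different members of $I$. By Claim 4.5, at most $\ell+1$ such members share a vertex $p_f$, so there are at most $(\ell+1)\nu$ of them.

Thus $|I|\le(\ell+2)\nu+|X\cap U|$. Substitute this in (4) and add the closed and discarded edges. Since $\ell<k$ and $\kappa<k^2$, Lemma 4.4 follows. □

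## 5 Hardness of Approximation

Both reductions use the padding idea of Kortsarz, Krauthgamer and Lee [11]. If $s$ and $t$ are both adjacent to every node of a set $Z$, then they have $|Z|+1$ internally disjoint paths exactly when some path between them avoids $Z$.

**Theorem 5.1** *There is an $\epsilon>0$ such that approximating $\Delta^*$ within a factor $1+\epsilon$ is NP-hard for $k=9$, even on instances with $\Delta^*=\Omega(n)$.*

**Proof:** Minimum vertex cover in cubic graphs is APX-hard [1]. Given a cubic graph $(V_0,E_0)$, take the nodes of $V_0$, a node $h$, and nodes $s_a,t_a,u_a$ for each $a\in E_0$. Add the following edges.

- Join $h$ to every node of $V_0$.
- Join $s_a$ to both ends of $a$, and join $t_a$ to $u_a$.
- Connect the nodes $u_a$ in a path, and join one end of this path to $h$.
- Join $s_a$ and $t_a$ to the set $Z_a$ of the eight nodes $s_{a'},t_{a'}$ for which $a'\ne a$ shares an end with $a$.

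Require nine paths between $s_a$ and $t_a$.

A path from $s_a$ to $t_a$ that avoids $Z_a$ must use an edge from an end of $a$ to $h$. So in any solution the neighbors of $h$ include a vertex cover. Conversely, deleting the edges from $h$ to the nodes of $V_0$ outside a vertex cover leaves a solution. Every node other than $h$ has degree at most 10. If the minimum vertex cover has size $\tau\ge10$, then $\tau\le\Delta^*\le\tau+1$. Since $\tau\ge|V_0|/2$, the theorem follows. □

The next reduction adapts the one of Chakraborty, Chuzhoy and Khanna [3] from costs to degrees.

**Theorem 5.2** *There is a $\delta>0$ such that, for every sufficiently large $k$, it is NP-hard to distinguish instances that have a solution obeying given bounds $b$ from instances that have no solution obeying $k^\delta b$.*

**Proof:** We use Label Cover on a simple bipartite graph with projection constraints. There is a constant $c>0$ such that, for every fixed $j$, it is NP-hard to distinguish satisfiable instances from those in which at most a $2^{-cj}$ fraction of the constraints can be satisfied. The degrees and alphabet sizes are $2^{O(j)}$ [6, 14].

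For each vertex $v$ of the instance, create a node $v$ adjacent to a port $v'$ and to a node $(v,\alpha)$ for each label $\alpha$. For each constraint $a=vw$ with projection $\pi$, join $(v,\alpha)$ to $(w,\pi(\alpha))$ for every $\alpha$. Also create a terminal $s_a$ adjacent to $v'$ and a terminal $t_a$ adjacent to $w'$. Let $Z_a$ consist of

- the label nodes of all neighbors of $v$ or $w$, other than $v$ and $w$ themselves, and
- the terminals of every other constraint with an end at distance at most one from $\{v,w\}$.

Join $s_a$ and $t_a$ to all of $Z_a$, and require $|Z_a|+1=2^{O(j)}$ paths between them. Put $b(v)=2$ for the nodes $v$ of the Label Cover instance, and $b=|E|$ elsewhere.

Deleting $Z_a$ separates $s_a,t_a,v',w',v,w$ and the label nodes of $v$ and $w$ from the rest of the graph. The edges between these label nodes form stars centered at the labels of $w$. So a path from $s_a$ to $t_a$ avoiding $Z_a$ uses edges from $v$ to $(v,\alpha)$ and from $w$ to $(w,\pi(\alpha))$, for some $\alpha$.

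A satisfying labeling gives a solution obeying $b$: at each $v$ keep only the edges to its port and its label, and keep all edges elsewhere. Conversely, a solution obeying $\lambda b$ keeps at most $2\lambda$ labels at each vertex. Choosing one of them at random satisfies each constraint with probability at least $1/(4\lambda^2)$. Take the largest $j$ for which the requirements are at most $k$. Then $j=\Omega(\log k)$, and the theorem follows. □

## 6 Conclusions

For the maximum degree, arbitrary pairwise node-connectivity requirements in undirected graphs can be met with a loss that is polynomial in $k$ and independent of the size of the graph. The most important remaining question is whether edge costs can be approximated at the same time. Our local search ignores them, whereas the $O(k^3\log n)$ algorithms do not.

The exponent 46 is unlikely to be close to the truth. For a common degree bound, our hardness results also leave room for a guarantee of the form $O(\log k)\Delta^*+k^{O(1)}$.
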